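# ON THE COST OF STRONG BOUNDS IN ANSTREICHER'S PROJECTIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd proved that the duality bound is the strongest of the three bounds in Anstreicher's projective algorithm. With $n$ variables, its relative error can still be $n/2-1$. We show that, given the projection matrix and the projected data, $\tilde O(n^2/\beta)$ deterministic operations yield a duality bound that dominates all three, and also the bound obtained by relaxing each constraint $x_j\ge0$ to $x_j\ge-\beta$, for any $0<\beta\le n$. For a linear objective the relative error is at most $\beta$. For $1\le\beta\le n/106$ and $n$ a multiple of 6, the cost is optimal up to logarithmic factors among methods that read the projection entry by entry. For $\beta\le1$, a randomized version takes $\tilde O(mn/\beta)$ operations given an orthonormal basis of the $m$-dimensional row space.

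## 1. Introduction

Anstreicher's monotonic version [2] of Karmarkar's algorithm [11] applies to the problem

$$\text{(FLP)}\qquad \min\{c^Tx/d^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$

where $n\ge2$ and $e$ is the all-ones vector. Write $F$ for its feasible region and $z^*$ for its optimal value. We assume that

1) $Ae=0$; and
2) $d^Tx>0$ for all $x\in F$.

The current point is $e$, with value $v=c^Te/d^Te$. The objective is linear when $d=e$.

A number $z$ is a lower bound on $z^*$ exactly when

$$\theta(z)\equiv\min\{(c-zd)^Tx:\ x\in F\}$$

is nonnegative. Let $P$ be the orthogonal projection onto the null space of $A$, and put $c_q=Pc$, $d_q=Pd$. We call $s$ a *certificate* for $z$ if

$$s\ge0,\qquad Ps=c_q-zd_q .$$

Equivalently, $s=c-zd-A^Ty\ge0$ for some $y$, so that $z\le z^*$ by duality.

With $R=\sqrt{n(n-1)}$, the spherical, hemispherical and duality bounds of [2] come from the functions

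$$
\begin{aligned}
\theta_1(z)&\equiv\min\{(c-zd)^Tx:\ Ax=0,\ e^Tx=n,\ \|x-e\|\le R\},\\
\theta_1^v(z)&\equiv\min\{(c-zd)^Tx:\ Ax=0,\ e^Tx=n,\ \|x-e\|\le R,\ (c-vd)^Tx\le0\},\\
\theta_2(z)&\equiv\min\{(c_q-zd_q)^Tx:\ e^Tx=n,\ x\ge0\}.
\end{aligned}
$$

If one of them is nonnegative at $z$, then $z\le z^*$. The last is due to Todd and Burrell [16], and Todd [14] proved that its bound is never weaker than the other two.

All three can be poor. Take $n\ge3$, $A=(n-2,n-2,-2,\dots,-2)$, $c=(1,-1,0,\dots,0)^T$ and $d=e$. Then $x_1+x_2=2$ on $F$, so $z^*=-2/n$, while $v=0$. Since $c_q=c$, the zero of $\theta_2$ is $\bar z=-1$, and its *relative error* $(z^*-\bar z)/(v-z^*)$ is $n/2-1$. No rule that sees $A$ only through $c_q$ and $d_q$ can do better here, because $A=0$ gives the same two vectors and has optimal value $-1$.

We therefore consider a fourth relaxation. For $\beta>0$, let

$$\theta_3(z)\equiv\min\{(c-zd)^Tx:\ Ax=0,\ e^Tx=n,\ x\ge-\beta e\}.$$

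Its feasible region is $e+(1+\beta)(F-e)$, and hence

$$\theta_3(z)=(1+\beta)\theta(z)-\beta(v-z)d^Te. \tag{1}$$

Evaluating $\theta_3$ is thus as hard as evaluating $\theta$. Section 2 shows that a duality bound dominating all four relaxations is nevertheless cheap. For fixed $\beta$ it costs as much as $O(\log^3n)$ products of the stored matrix $P$ with a vector, and two such products are already used to compute $c_q$ and $d_q$.

Todd [15] strengthened the duality bound by solving a two-dimensional linear program; see also Gonzaga [8]. We know of no guarantee for these updates that is independent of $n$. One can also compute $\theta(z)$ to high accuracy, in about the time of a matrix multiplication [3, 17], or in $\tilde O(mn+m^{2.5})$ operations when $A$ has $m$ rows [4]. (The notation $\tilde O$ hides logarithmic factors.) The method of [17], which uses coordinate mirror descent within long interior-point steps, is related in spirit to ours.

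The closest results concern matrix games, since finding a certificate amounts to solving a game with matrix $P$ and a linear term to accuracy of order $\beta/n$. The deterministic method of I. Karmarkar, O'Carroll and Sidford [10] uses $\tilde O((n/\beta)^{2/3})$ matrix-vector products at this accuracy. The bound of Carmon, Jin, Sidford and Tian [5] for their randomized coordinate method becomes $\tilde O(n^2+n^2/\beta)$ operations, and we do not claim that randomized rate as new. Our contributions are a deterministic method, a cost below $n^2$ for large $\beta$, a nearly matching lower bound, and a version that never forms $P$.

Every iteration of [2] has the form of the first, with new $A$, $c$ and $d$, so the results apply at each iteration. We count exact arithmetic operations and comparisons made after $P$, or a factorization of it, has been formed. We make no claim about the number of iterations.

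## 2. The Results

Put $L=\log_2(n+n/\beta)$ and

$$\kappa=\min\{d^Tx/d^Te:\ x\in F,\ (c-vd)^Tx\le0\}>0 .$$

The methods do not need to know $\kappa$. They return $\bar z=-\infty$ when they find no bound.

**Theorem 1.** Let $0<\beta\le n$, and let $P$, $c_q$ and $d_q$ be given. A deterministic method finds in $O(\beta^{-1}n^2L^3)$ operations a bound $\bar z$, with a certificate if $\bar z$ is finite, such that

$$\bar z\ge z\quad\text{whenever}\quad\max\{\theta_1(z),\theta_1^v(z),\theta_2(z),\theta_3(z)\}\ge0 .$$

If $d=e$, then $z^*-\bar z\le\beta(v-z^*)$. For general $d$, if $\beta\le\kappa/2$, then $z^*-\bar z\le(2\beta/\kappa)(v-z^*)$.

**Theorem 2.** Let $0<\beta\le1$. Suppose that, in place of $P$, we are given $m\times n$ matrices $B$ and $C$ with $B^TC=I-P$. A randomized method using $O(\beta^{-1}mnL^5)$ operations returns the bound of Theorem 1 with probability at least $1-1/n$. Its bound is always certified if finite, and always dominates those from $\theta_1$, $\theta_1^v$ and $\theta_2$.

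For example, the rows of $B=C$ may be the orthonormal basis produced by a QR factorization of $A^T$. If $A$ has full row rank, one may also take $B=A$ and $C=(AA^T)^{-1}A$.

**Theorem 3.** Let $\beta>0$, and let $n\ge53(1+\beta)$ be a multiple of 6. Consider a possibly randomized method that is given $c,d,c_q,d_q$, learns about $A$ otherwise only by reading entries of $P$, and always returns a bound $\bar z\le z^*$. If it reads at most $n^2/(8000(1+\beta))$ entries, then on some problem with $d=e$ it has $z^*-\bar z>\beta(v-z^*)$ with probability at least $1/2$.

Thus, for such methods, Theorem 1 is optimal up to the factor $L^3$ when $\beta$ is fixed or $1\le\beta\le n/106$. We do not prove that its dependence on $\beta$ is optimal as $\beta\to0$.

The first two proofs rest on one procedure. Given $b$ with $Pb=b$ and $e^Tb\le2n$, it finds either

(i) a vector $s\ge-(\beta/2)e$ with $Ps=b$; or

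(ii) a vector $x\ge0$ with $Px=x$ and $b^Tx<0$.

Its ingredients are known. The residual $r$ below is that of Douglas–Rachford splitting [13], whose coordinatewise use is studied in [6]. The exponential response to accumulated residuals is as in [9]. Updating a coordinate only after it has moved goes back to [11], and the dyadic form of that rule follows [12].

Let $D$ be the least positive integer with $2^D\ge192nD^2/\beta$, and set $T=2D/\beta$ and $H=3nD$. Then

$$32HT\le2^D\le64HT,\qquad D=O(L),\qquad 1\le HT=O(nL^2/\beta). \tag{2}$$

Let $f$ be the continuous odd function with slope $2^l/(4T)$ on $[l,l+1]$ for $l=0,1,\dots$, and let $\Psi(\gamma)=\int_0^\gamma f\ge0$. Integrating over $[l-1,l]$ gives

$$\Psi(\gamma)\ge\frac{2^l}{16T}\quad\text{if } l\ge1\text{ is an integer and }|\gamma|\ge l. \tag{3}$$

Since the slope of $f$ is at most $2^{l+1}/(4T)$ on $[-l-2,l+2]$, we also have

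$$\Psi(\gamma+\xi)\le\Psi(\gamma)+f(\gamma)\xi+\frac{2^l}{4T}\xi^2\quad\text{if } l=\lfloor|\gamma|\rfloor\text{ and }|\xi|\le1. \tag{4}$$

The procedure maintains a vector $p$, piecewise constant in a time variable $t\in[0,T]$. Write $p=p^+-p^-$ for its positive and negative parts, and $|p|=p^++p^-$. Define

$$r=b+(I-P)|p|-p^+,$$

$$G(t)=\int_0^tr,\qquad E(t)=\int_0^t\|r\|^2,\qquad \phi(t)=\int_0^tb^T(b-|p|).$$

Then

$$p^++r=b+(I-P)|p|,\qquad p^--r=P|p|-b. \tag{5}$$

Taking the inner product of these two equations gives

$$p^Tr+\|r\|^2=b^T(b-|p|). \tag{6}$$

For $0\le k\le D$, divide $[0,T]$ into $2^k$ equal *dyadic intervals of depth $k$*. For such an interval $I$, write $G(I)=\int_Ir$ and $\delta_I=(3/4)^k/16$. The multiples of $2^{-D}T$ are the *grid times*.

To *refresh* index $j$ at time $t$ is to set $p_j=f(G_j(t))$ and $l_j=\lfloor|G_j(t)|\rfloor$. Initially $p=0$ and all $l_j=0$, and time $0$ serves as the last refresh of every index. At each grid time $t\in(0,T)$, index $j$ is refreshed if

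(a) at least $2^{1-l_j}T$ has elapsed since its last refresh; or

(b) $|G_j(I)|\ge\delta_I$ for some dyadic interval $I$ ending at $t$.

The procedure stops as soon as $t=T$ or $\phi(t)=H$. The latter may happen between grid times.

**Lemma 1.** Up to and including the stopping time, each $G_j$ is within 1 of its value at the preceding refresh of $j$, and

$$\sum_j\Psi(G_j(t))+\tfrac12E(t)\le H,\qquad\|G(t)\|_\infty<D. \tag{7}$$

On stopping, the procedure yields (i) or (ii).

*Proof.* Let $t$ be no later than the stopping time. Assume for the moment that

$$E(t)\le3H\quad\text{and}\quad\|G\|_\infty\le D\text{ on }[0,t]. \tag{8}$$

Fix $j$ and cut $[0,t]$ at the refreshes of $j$. Let $[t_0,t_1]$ be one of the pieces, and let $l$ be the value of $l_j$ on it. As $l\le D$, the number $2^{1-l}T$ is a multiple of $2^{-D}T$. Rule (a) therefore gives $t_1-t_0\le2^{1-l}T$.

Let $t'$ be the last grid time strictly before $t_1$. If $t'>t_0$, then $[t_0,t']$ is a union of nonoverlapping dyadic intervals, at most two of each depth. None of them triggered (b) for $j$, so

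$$|G_j(t')-G_j(t_0)|\le2\sum_{k\ge0}(3/4)^k/16=\tfrac12 .$$

By the Cauchy–Schwarz inequality and (2),

$$|G_j(t_1)-G_j(t')|\le(2^{-D}T\cdot3H)^{1/2}<\tfrac12 .$$

Hence $\xi=\int_{t_0}^{t_1}r_j$ satisfies $|\xi|\le1$. Also $\xi^2\le2^{1-l}T\int_{t_0}^{t_1}r_j^2$, so (4) gives

$$\Psi(G_j(t_1))-\Psi(G_j(t_0))\le\int_{t_0}^{t_1}\left(p_jr_j+\tfrac12r_j^2\right).$$

Summing over all pieces and all $j$, and using (6), we obtain

$$\sum_j\Psi(G_j(t))+\tfrac12E(t)\le\phi(t)\le H .$$

In particular $E(t)\le2H$. By (2) and (3), $\Psi(D)\ge2H$, so $\|G(t)\|_\infty<D$. Thus both inequalities in (8) are strict whenever (8) holds. Since $E$ and $G$ are continuous and start at zero, (8) holds until the procedure stops. This proves the first assertion.

For the second, there are two cases.

*Case 1. The procedure stops with $\phi(t)=H$.* By (5) and (7),

$$x\equiv\int_0^t(P|p|-b)+De=\int_0^tp^--G(t)+De\ge0 .$$

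Moreover $Px=x$ and $b^Tx=-H+De^Tb\le-nD$. This is (ii).

*Case 2. The procedure reaches $t=T$.* Now

$$s\equiv\frac1T\int_0^T\big(b+(I-P)|p|\big)=\frac1T\Big(\int_0^Tp^++G(T)\Big)\ge-\frac DTe=-\frac\beta2e,$$

and $Ps=b$. This is (i). ∎

**Lemma 2.** There are $O(HT)$ refreshes after time $0$. Moreover, summing over the dyadic intervals completed by the procedure,

$$\sum_I\|G(I)\|^2/\delta_I^2=O(HT). \tag{9}$$

*Proof.* If $I$ has depth $k$, then $\|G(I)\|^2\le2^{-k}T\int_I\|r\|^2$. By (7), the sum in (9) is therefore at most $2HT\cdot256\sum_k(8/9)^k$. This proves (9), which also bounds the number of refreshes due to (b).

A refresh due to (a) ends a period of length $2^{1-l}T<T$, where $l$ is the value of $l_j$ during the period. Hence $l\ge2$. By Lemma 1, $|G_j|\ge l-1$ throughout the period, so by (3) the integral of $\Psi(G_j)$ over it is at least $1/16$. The periods for one index do not overlap, and the integral of $\sum_j\Psi(G_j)$ over the whole run is at most $HT$. There are thus at most $16HT$ such refreshes. ∎

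**Proof of Theorem 1.** We first count the work in the procedure. There are $O(HT)$ grid times and dyadic intervals. Advancing the integrals to the next grid time, or testing (a) at one time or (b) on one interval, takes $O(n)$ operations. A refresh of $j$ changes $l_j$ by at most one, and $r$ is updated from column $j$ of $P$ in $O(n)$ operations. By Lemma 2, one call costs $O(nHT)=O(n^2L^2/\beta)$.

Next we treat the three earlier bounds. If $\theta_2$ is nonnegative anywhere, the largest such point is

$$\bar z_2=\min\{(c_q)_j/(d_q)_j:\ (d_q)_j>0\},$$

with certificate $c_q-\bar z_2d_q$. Otherwise put $\bar z_2=-\infty$. This takes $O(n)$ operations.

That $\bar z_2$ dominates the other two bounds is Todd's result [14]; we include a short argument. As $\theta_1\le\theta_1^v$, it suffices to consider $z$ with $\theta_1^v(z)\ge0$. Then $z\le v$, since $e$ is feasible. If $x\ge0$, $e^Tx=n$ and $(c_q-vd_q)^Tx\le0$, then $Px$ is feasible in the problem defining $\theta_1^v$, and so $(c_q-zd_q)^Tx\ge0$. By Farkas' lemma,

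$$c_q-zd_q+\mu(c_q-vd_q)\ge0$$

for some $\mu\ge0$. Hence $\bar z_2\ge(z+\mu v)/(1+\mu)\ge z$.

We turn to $\theta_3$. If $c_q=vd_q$, then $\bar z_2=v=z^*$ and we are done. Otherwise scale $c$ and $d$ by a common positive factor so that $d^Te=n$, and put

$$h=(1+\beta)(c_q-vd_q),\qquad b(\tau)=(1+\beta)d_q+\tau h-\beta e .$$

Then $h\ne0$, $e^Th=0$ and $e^Tb(\tau)=n$. For $\tau>0$ and $z=v-1/\tau$, we have, using (1),

$$b(\tau)+\beta e=(1+\beta)\tau(c_q-zd_q),\qquad\min_{x\in F}b(\tau)^Tx=\tau\theta_3(z). \tag{10}$$

Both points $x^\pm=e\pm h/\|h\|_\infty$ lie in $F$. Hence $d^Tx^-=2n-d^Tx^+<2n$, while $h^Tx^-\le-\|h\|_\infty$. It follows that $\theta_3(v)<0$ and

$$b(\tau)^Tx^-\le(2+\beta)n-\tau\|h\|_\infty .$$

Also $\theta_3(z)<0$ for $z>v$. Thus every $z$ with $\theta_3(z)\ge0$ has the form $v-1/\tau$ with $0<\tau\le(2+\beta)n/\|h\|_\infty$.

Let $\alpha=\min\{\beta,1\}/2$. For $1\le i\le\lceil(2+\beta)n/\alpha\rceil$, define

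$$\tau_i=i\alpha/\|h\|_\infty,\qquad z_i=v-1/\tau_i,\qquad b_i=b(\tau_i)+\alpha e .$$

Each $b_i$ is an admissible input to the procedure. We bisect on these indices, calling the procedure for the middle remaining index $i$.

- In outcome (i), the vector $s+(\beta-\alpha)e$ is nonnegative and projects to $b(\tau_i)+\beta e$. By (10), a positive multiple of it is a certificate for $z_i$. We record $z_i$ and discard all indices $i'\le i$.
- In outcome (ii), we discard all $i'\ge i$ if $h^Tx\le0$, and all $i'\le i$ otherwise. Every index so discarded has $b_{i'}^Tx<0$.

After $O(L)$ calls no index remains. Let $\bar z$ be the largest of $\bar z_2$ and the recorded values. The total cost is as claimed.

Suppose that $\theta_3(z)\ge0$, where $z=v-1/\tau$, and let $i^*$ be the least index with $\tau_{i^*}\ge\tau$. Then

$$b_{i^*}-b(\tau)=(\tau_{i^*}-\tau)h+\alpha e\ge0 .$$

By (10), $b_{i^*}^Tx\ge0$ whenever $x\ge0$ and $Px=x$. So $i^*$ was discarded in an outcome (i), at some $i\ge i^*$, and $\bar z\ge z_i\ge z$.

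It remains to prove the error estimates. If $d=e$, then $\theta(z)=n(z^*-z)$, and (1) shows that $\theta_3$ vanishes at $z^*-\beta(v-z^*)$.

For general $d$, put $\Delta=v-z^*$, which is positive since $h\ne0$. Let $\eta=2\beta/\kappa\le1$ and $z=z^*-\eta\Delta$. For $x\in F$,

$$(c-zd)^Tx=(c-z^*d)^Tx+\eta\Delta\,d^Tx,$$

and both terms are nonnegative. If $(c-vd)^Tx\le0$, the second term is at least $\eta\Delta\kappa n$. Otherwise the segment from $x$ to an optimal point contains a point $x'$ with $(c-vd)^Tx'=0$, and

$$(c-z^*d)^Tx\ge(c-z^*d)^Tx'=\Delta\,d^Tx'\ge\Delta\kappa n .$$

Therefore $\theta(z)\ge\eta\Delta\kappa n=2\beta\Delta n\ge\beta(v-z)n$. By (1), $\theta_3(z)\ge0$, and so $\bar z\ge z$. ∎

**Proof of Theorem 2.** We carry out the same method without storing $r$ or $G$. Put $Y(t)=\int_0^t|p|$ and $W(t)=\int_0^tp^+$, so that

$$G(t)=tb+B^TCY(t)-W(t). \tag{11}$$

We maintain $C|p|$ and $b^T|p|$ at a cost of $O(m)$ per refresh, and record $CY$ and $\phi$ at a cost of $O(m)$ per grid time. Each $Y_j$ and $W_j$ is linear between refreshes of $j$, so we store its value and slope at those times. Then (11) gives any current $G_j$ in $O(m)$ operations. For rule (a) we keep a list of the indices due at each grid time. The output $s$ or $x$ is computed from $Y$ in $O(mn)$ operations.

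For rule (b) we use a tree of random sketches, a device used in [7]. Let $S$ be a $q\times n$ matrix of independent uniform signs. Achlioptas [1] shows that, for each fixed $w$,

$$\tfrac12q\|w\|^2\le\|Sw\|^2\le\tfrac32q\|w\|^2 \tag{12}$$

fails with probability at most $2\exp(-q/24)$.

Take a balanced binary tree with leaves $1,\dots,n$. For a node $\nu$, let $J_\nu$ be the coordinate projection onto its leaves. At the start of each call we compute $SJ_\nu b$ and $SJ_\nu B^T$ for all nodes, from the leaves upward, in $O(qmn)$ operations. For each node we also keep the breakpoints, values and slopes of the piecewise-linear function $SJ_\nu W(t)$. This costs $O(q\log n)$ per refresh. By (11) and binary search, any $SJ_\nu G(I)$ for a completed interval $I$ is then available in $O(qm+D)$ operations.

When $I$ ends, we search from the root. A node *passes* if

$$\|SJ_\nu G(I)\|^2\ge q\delta_I^2/2,$$

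and we examine the children of passing nodes only. At leaf $j$ the left side equals $qG_j(I)^2$, so (b) is decided exactly there.

Suppose that (12) holds for all the vectors $J_\nu G(I)$. Then the search reaches every $j$ with $|G_j(I)|\ge\delta_I$. Each passing node has $\|J_\nu G(I)\|^2\ge\delta_I^2/3$, so at most $3\|G(I)\|^2/\delta_I^2$ nodes pass at each depth of the tree. By (2) and (9), one call examines $O(HT\log n)$ nodes.

The deterministic run of Theorem 1 defines $O(Ln2^D)$ vectors $J_\nu G(I)$, which do not depend on $S$. For a suitable $q=O(L)$, (12) holds for all of them with probability at least $1-1/n$. In that event, induction over the calls and grid times shows that our implementation reproduces the deterministic run. Its cost per call is

$$O\big(qmn+HT(qm+D)\log n\big)=O(mnL^4/\beta),$$

and there are $O(L)$ calls.

Finally, we halt the computation if it exceeds the resulting operation bound, and we check the final certificate directly in $O(mn)$ operations. If the computation is halted or the check fails, we return $\bar z_2$. ∎

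**Proof of Theorem 3.** Let $K=n/6$ and $k=\lfloor n/(53(1+\beta))\rfloor$, so that $1\le k\le K/2$. Since $k\ge n/(106(1+\beta))$, the method reads at most $N=\lfloor kK/12\rfloor$ entries.

Split the variables into blocks $x^1,\dots,x^K,u^1,\dots,u^K\in\mathbb R^3$. We use the mutually orthogonal vectors

$$g=(2,1,0)^T,\qquad a=(1,-2,1)^T,\qquad w=(1,-2,-5)^T .$$

Given a permutation $\pi$ of $\{1,\dots,K\}$ and signs $\sigma_1,\dots,\sigma_K$, let the rows of $A$ express the equations

$$g^Tx^i=g^Tu^j\quad(\text{all }i,j),\qquad a^Tx^i+\sigma_ia^Tu^{\pi(i)}=0\quad(\text{all }i).$$

Let $d=e$, and let $c$ equal $w$ on the blocks $x^1,\dots,x^k$ and zero elsewhere. Then $Ae=0$ and $Ac=0$. Hence $c_q=c$, $d_q=e$ and $v=-6k/n$ for every problem in this family.

The rows of the second kind have squared norm 12. They are orthogonal to each other and to the rows of the first kind. Together they contribute $-aa^T/12$ to every diagonal block of $P$, whatever $\pi$ and $\sigma$ are. So $P$ differs from a fixed matrix only by the terms $-\sigma_iaa^T/12$ in the blocks $(x^i,u^{\pi(i)})$ and their transposes. Say that the method *finds* $i$ when it first reads an entry of one of these two blocks.

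We compare two kinds of problem.

*Case 1. All signs are $+1$.* At a feasible point, let $\gamma$ be the common value of the $g^Tx^i$ and $g^Tu^j$. Summing over the blocks gives $2K\gamma\le2n$, so $\gamma\le6$. Thus the second entry of every block is at most 6, and

$$x^i_3\le2\big(x_2^i+u_2^{\pi(i)}\big)\le24 .$$

It follows that $w^Tx^i\ge-132$. Therefore $z^*\ge-132k/n$ and $v-z^*\le132k/n$.

*Case 2. Some $i\le k$ has $\sigma_i=-1$.* The point with $x^i_3=u_3^{\pi(i)}=n/2$ and all other entries zero is feasible. Therefore $z^*\le-5/2$.

Suppose first that the method is deterministic, and run it on a problem of Case 1. If it fails to find some $i\le k$, it returns the same bound when $\sigma_i$ is reversed, so $\bar z\le-5/2$. As $132(1+\beta)k/n\le132/53<5/2$, we then have

$$z^*-\bar z>132\beta k/n\ge\beta(v-z^*).$$

Now choose $\pi$ uniformly at random. Specify which $k$ of the reads are the first $k$ to find an index. This determines all answers up to the last of those reads, and hence $k$ distinct pairs $(i,j)$ that must satisfy $\pi(i)=j$. The probability of finding $k$ indices is therefore at most

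$$\binom Nk\frac1{K(K-1)\cdots(K-k+1)}\le\Big(\frac{3N}k\cdot\frac2K\Big)^k\le\frac12 .$$

If the method is randomized, then, because the family is finite, almost every choice of its random bits gives a deterministic method that is valid on the whole family. Averaging the preceding estimate over these choices, we obtain a permutation for which $z^*-\bar z>\beta(v-z^*)$ with probability at least $1/2$. ∎

## References

[1] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," Journal of Computer and System Sciences 66 (2003) 671–687.

[2] K.M. Anstreicher, "A monotonic projective algorithm for fractional linear programming," Algorithmica 1 (1986) 483–498.

[3] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," Proceedings of SODA (2020), arXiv:1910.11957.

[4] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," Proceedings of STOC (2021).

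[5] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games," Proceedings of FOCS (2020), arXiv:2009.08447.

[6] P.L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," SIAM Journal on Optimization 25 (2015) 1221–1248.

[7] S. Dong, Y.T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," Proceedings of STOC (2021).

[8] C.C. Gonzaga, "On lower bound updates in primal potential reduction methods for linear programming," Mathematical Programming 52 (1991) 415–428.

[9] M.D. Grigoriadis and L.G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," Operations Research Letters 18 (1995) 53–58.

[10] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347 (2026).

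[11] N. Karmarkar, "A new polynomial-time algorithm for linear programming," Combinatorica 4 (1984) 373–395.

[12] Y.T. Lee and S.S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734 (2021).

[13] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," SIAM Journal on Numerical Analysis 16 (1979) 964–979.

[14] M.J. Todd, "On bounds in Anstreicher's monotonic projective algorithm," Technical Report No. 682, School of Operations Research and Industrial Engineering, Cornell University (January 1986).

[15] M.J. Todd, "Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm," Mathematics of Operations Research 13 (1988) 650–659.

[16] M.J. Todd and B.P. Burrell, "An extension of Karmarkar's algorithm for linear programming using dual variables," Algorithmica 1 (1986) 409–424.

[17] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (December 2026).
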